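# Sequential Bayes Factors for the Equality of Several Populations: A Converse to the Right Haar Theorem in Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

The default Bayes factor for the equality of normal variances can be monitored as data accumulate. If the variances are equal, the probability that it ever reaches $b$ is at most $1/b$, whatever their common value. Group invariance together with a right Haar prior is known to be sufficient for this bound. We prove converses. Consider $K\ge d+1$ groups from a regular $d$-dimensional exponential family, fixed priors with positive continuous densities, and an experimenter who sees only the running Bayes factor and uses it to choose the next group and to stop. We show that priors with the $1/b$ bound exist if and only if the family is a transformation model. Otherwise the worst-case probability is at least of order $(\log b)^{q/2}/b$ for all such priors, where $q\ge1$ counts the directions of the nuisance parameter that are not generated by symmetries. Among one-parameter families, only normal means and gamma scales admit the bound; proportions and Poisson rates do not. For $K\ge2$ normal variances with flat priors on the means, we show that the bound and a normalization that ensures across-sample consistency force the right Haar prior, without assuming that the Bayes factor is invariant.

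## 1 Introduction

Many comparisons of groups are carried out sequentially. A laboratory repeats measurements until it is clear whether two instruments are equally precise. An online experiment compares conversion rates while visitors keep arriving. A safety study compares event rates as exposure accumulates. In each case the group sizes are unknown at the outset, and the null hypothesis leaves a common nuisance parameter unspecified.

Bayes factors are often recommended in these settings. For a simple null hypothesis, Ville's (1939) inequality shows that the probability of ever obtaining $\mathrm{BF}_{10}\ge b$ is at most $1/b$. This is the universal bound on misleading evidence (Royall, 2000). For a composite null hypothesis with proper priors, the same argument bounds only the prior average of this probability. The researcher would like the bound to hold at the true value of the nuisance parameter.

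Building on Jeffreys (1939), Dablander, van den Bergh, Wagenmakers, and Ly (2020) constructed a default Bayes factor for the equality of $K$ normal variances, with sequential sampling as one motivation. They place a right Haar prior on the average precision, and they study group sizes that grow at unrelated rates. Right Haar priors give the universal bound at every nuisance value, provided that the sampling rule respects the invariance. Hendriksen, de Heide, and Grünwald (2021) proved this in general, after work by Lai (1976), Berger, Pericchi, and Varshavsky (1998), and Dass and Berger (2003). Pérez-Ortiz et al. (2024) added optimality results. This raises two questions: (a) can a suitable choice of priors give the same guarantee for other $K$-group comparisons, and (b) could another prior have given it for variances?

The negative results we know of concern particular priors or rules that inspect the raw data. De Heide and Grünwald (2021) show that several standard Bayes factors are not calibrated at fixed parameter values. Pérez-Ortiz et al. (2024) and Corenflos (2026) show that an invariant likelihood ratio can have expectation above one under a non-invariant stopping rule. Valid tests without a group also exist. They use a null prior that depends on the sample sizes (Grünwald et al., 2024), or they multiply statistics computed on blocks of data (Turner et al., 2021; Hao et al., 2023). None of these results decides whether some fixed pair of priors has the guarantee.

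We answer (a) for regular exponential families of dimension $d$ with $K\ge d+1$ groups and priors with positive continuous densities. The guarantee is attainable exactly when the family has a transitive symmetry group. We answer (b) under a normalization that ensures across-sample consistency, one of the desiderata of Dablander et al. With flat priors on the means, only the right Haar prior works. Both converses hold even though the experimenter is shown nothing but the Bayes factor.

Section 2 describes the setting and Section 3 states the main results. Section 4 treats special cases, Section 5 gives examples, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Sequential Bayes Factors for $K$ Groups

### 2.1 Notation and Setup

Let $\nu$ be a measure on $\mathbb R^d$ that is not concentrated on a hyperplane, and let $\kappa(\eta)=\log\int e^{\eta\cdot x}\nu(\mathrm dx)$. We assume that $\{\kappa<\infty\}$ is open and nonempty, so that the densities $e^{\eta\cdot x-\kappa(\eta)}$ form a regular natural exponential family. We use the following standard facts (Barndorff-Nielsen, 1978). The family can be indexed by its mean $\mu$, which ranges over the interior $M$ of the convex hull of the support of $\nu$. Write $P_\mu$ for the distribution, $p_\mu$ for its density, and $V(\mu)$ for its covariance matrix. The convex conjugate $\varphi$ of $\kappa$ is analytic on $M$, with $\nabla\varphi(\mu)=\eta(\mu)$ and $\nabla^2\varphi=V^{-1}$. Moreover,
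$$
\log p_\mu(x)=\varphi(\mu)+\nabla\varphi(\mu)\cdot(x-\mu),\qquad D(m,\mu):=\mathrm{KL}(P_m\|P_\mu)=\varphi(m)-\log p_\mu(m).
$$

The observations $X_{ji}\sim P_{\mu_j}$ are independent, where $j\in[K]=\{1,\dots,K\}$ and $i\ge1$. We compare
$$
\mathcal H_0:\ \mu_1=\dots=\mu_K=\theta\ \text{ for some }\theta\in M,\qquad \mathcal H_1:\ \boldsymbol\mu\in M^K .
$$
Probabilities under these hypotheses are written $\mathbb P_\theta$ and $\mathbb P_{\boldsymbol\mu}$. Bold symbols have one entry per group. We put $n_+=\sum_jn_j$ and $\langle\boldsymbol n,\boldsymbol x\rangle=\sum_jn_jx_j$, and we let $\Delta$ be the open simplex of positive proportions that sum to one.

A data set is summarized by its sample sizes $\boldsymbol n$ and its group means $\boldsymbol x$. Its pooled mean is $\bar x=\langle\boldsymbol n,\boldsymbol x\rangle/n_+$. Prior densities $\pi_0$ on $M$ and $\pi_1$ on $M^K$ give
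$$
\mathrm{BF}_{10}(\boldsymbol n,\boldsymbol x)=\frac{m_1}{m_0}=\frac{\int\prod_jp_{\mu_j}(x_j)^{n_j}\,\pi_1(\boldsymbol\mu)\,\mathrm d\boldsymbol\mu}{\int p_\theta(\bar x)^{n_+}\,\pi_0(\theta)\,\mathrm d\theta}.
$$
We call the Bayes factor *regular* if the two densities are positive and continuous, do not depend on $\boldsymbol n$, and each give a finite marginal likelihood for at least one data set. They may be improper, with any normalization.

Data are *adequate* if $\bar x\in M$ and both marginal likelihoods are finite. On other data we set $\mathrm{BF}_{10}=1$, in the spirit of predictive matching (Bayarri et al., 2012). Our necessity results do not depend on this convention.

The *variance problem* fits this setup as follows. Take normal groups with flat priors on their unknown means, and start each group with one observation. Every further observation in group $j$ contributes an independent squared Helmert residual $X_{ji}\sim\sigma_j^2\chi^2_1$, and integrating out the means leaves the likelihood of these residuals. Thus $d=1$, $\mu_j=\sigma_j^2$, $x_j=s_j^2$, $V(\mu)=2\mu^2$, and $n_j$ counts degrees of freedom.

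### 2.2 Blinded Designs and the Universal Bound

Observations arrive one at a time, and $B_t$ denotes the Bayes factor after $t$ of them. A design specifies which group supplies the next observation. It is *blinded* if the choice at step $t+1$ is a measurable function of $B_1,\dots,B_t$. It is *preset* if the entire order is fixed in advance. The worst-case probability of misleading evidence is
$$
\alpha(\theta,b)=\sup_{\text{blinded designs}}\mathbb P_\theta(B_t\ge b\text{ for some }t).
$$
The Bayes factor obeys the *universal bound* if $\alpha(\theta,b)\le1/b$ for all $\theta\in M$ and $b>1$.

Anyone who monitors a Bayes factor has the information needed to run a blinded design. A failure under blinded designs therefore cannot be repaired by withholding the raw data from the experimenter.

### 2.3 Symmetries

A *symmetry* is an affine bijection $g$ of $\mathbb R^d$ that maps the family onto itself. Then $gM=M$, and $X\sim P_\mu$ implies $gX\sim P_{g\mu}$. The symmetries form a Lie group $G$. The family is a *transformation model* if $G$ is transitive on $M$ (cf. Barndorff-Nielsen et al., 1982). Define
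$$
q(\theta)=d-\dim(G\theta).
$$
If the family is not a transformation model, then $q(\theta)\ge1$ for every $\theta$ (Lemma B.1).

## 3 Which Bayes Factors Obey the Universal Bound?

We show that, without a transitive group, (i) misleading evidence exceeds the bound by an unbounded factor, and (ii) the stopped Bayes factor has unbounded expectation even along preset orders. We then characterize (iii) the families that admit the bound and (iv) the priors that attain it in the variance problem.

### 3.1 Misleading Evidence

**Theorem 3.1 (Excess of misleading evidence).** Let $K\ge d+1$, let the Bayes factor be regular, and let $U\subset M$ be a neighborhood of $\theta_0$. There is a constant $C>0$ such that, for all sufficiently large $b$,
$$
\sup_{\theta\in U}\alpha(\theta,b)\ \ge\ C\,\frac{(\log b)^{q(\theta_0)/2}}{b}.\qquad\diamond
$$

*Proof.* See Appendix C.1. ∎

When $q(\theta_0)\ge1$, dividing the Bayes factor by a constant does not restore the bound. Nor does it help to know that $\theta$ lies in a small open set.

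The mechanism is as follows. When the groups are sampled in proportions $\boldsymbol c$, the log Bayes factor grows at the rate $J_{\boldsymbol c}(\boldsymbol\mu)$, where
$$
J_{\boldsymbol n}(\boldsymbol x)=\sum_jn_j\varphi(x_j)-n_+\varphi(\bar x)=\sum_jn_jD(x_j,\bar x).\tag{1}
$$
By trying several proportions, the experimenter learns this growth profile. The profile determines $\boldsymbol\mu$ up to a symmetry. She can then choose proportions that move the pooled mean onto the orbit $G\theta_0$. Alternatives of a fixed total prior mass thereby contribute their misleading evidence to null values in a thin tube around this orbit. The volume of the tube is of order at most $(\log b)^{-q(\theta_0)/2}$.

### 3.2 Optional Stopping Along a Preset Order

The process $(B_t)$ is an *e-process* for a filtration if it is adapted and $\mathbb E_\theta B_T\le1$ for every $\theta$ and every bounded stopping time $T$. We call a preset order *fluctuating* if the set of limit points of its proportions $\boldsymbol n(t)/t$ contains a nonempty open subset of $\Delta$. This subset may be arbitrarily small. For $K=2$ the condition says that $n_1(t)/t$ does not converge.

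**Theorem 3.2 (Failure in every filtration).** Let $K\ge d+1$, and suppose that the family is not a transformation model. For every regular Bayes factor, every fluctuating preset order, and every nonempty open $U\subset M$,
$$
\sup_{\theta\in U}\ \sup_T\ \mathbb E_\theta B_T=\infty,
$$
where $T$ ranges over the bounded stopping times of the filtration generated by $(B_t)$. Hence no positive multiple of $(B_t)$ is an e-process for any filtration. $\diamond$

*Proof.* See Appendix C.2. ∎

### 3.3 Characterization of the Families

**Theorem 3.3 (Symmetry is necessary and sufficient).** For a regular natural exponential family of dimension $d$ and $K\ge d+1$, the following are equivalent.

1. Some regular Bayes factor obeys the universal bound.
2. For some regular Bayes factor, $b\,\alpha(\theta,b)$ is bounded over all $b>1$ and all $\theta$ in some nonempty open set.
3. Some regular Bayes factor is an e-process, for some filtration, along some fluctuating preset order.
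4. The family is a transformation model. $\diamond$

*Proof.* See Appendix C.3. ∎

That statement 4 implies the others is the known right Haar argument (Hendriksen et al., 2021; Pérez-Ortiz et al., 2024). We include a short proof that covers blinded allocation. The new content is that each of the other statements implies statement 4.

### 3.4 Across-Sample Consistency and the Right Haar Prior

We now turn to the variance problem. Multiplying $\pi_1$ by a constant below one preserves the universal bound, so a uniqueness result needs a normalization. Across-sample consistency suggests one. It asks that, as one group becomes infinitely large, the Bayes factor tend to a Bayes factor for testing the other groups against a known variance. We impose it through the priors:
$$
\int\pi_1(\boldsymbol\mu)\prod_{k\ne j}\mathrm d\mu_k=\pi_0(\mu_j)\qquad\text{for all }j\in[K]\text{ and }\mu_j>0.\tag{2}
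$$
Under (2), $\pi_1(\boldsymbol\mu)/\pi_0(\mu_j)$ is a proper prior on the remaining variances, and it is the prior of the limiting test.

Let $\tau_j=1/\sigma_j^2$, $\bar\tau=\tau_+/K$, and $\vartheta_j=\tau_j/\tau_+$.

**Theorem 3.4 (Uniqueness of the right Haar prior).** Consider the variance problem with $K\ge2$, flat priors on the group means, and a regular Bayes factor that satisfies (2). The universal bound holds if and only if the prior densities, expressed in the coordinates $(\bar\tau,\boldsymbol\vartheta)$, are
$$
\pi_0(\bar\tau)=\frac{\gamma}{\bar\tau},\qquad\pi_1(\bar\tau,\boldsymbol\vartheta)=\frac{\gamma}{\bar\tau}\,\pi(\boldsymbol\vartheta)\tag{3}
$$
for a constant $\gamma>0$ and a probability density $\pi$ on $\Delta$. $\diamond$

*Proof.* See Appendix C.4. ∎

Dablander et al. (2020) choose the form (3) on grounds of invariance and simplicity. Here measurement invariance, the right Haar prior, and the prior independence of $\bar\tau$ and $\boldsymbol\vartheta$ are all conclusions. The density $\pi$ remains free and can be selected by other desiderata. Stone (1965) singled out right Haar measure by a different criterion, namely approximation by proper posteriors, within the class of relatively invariant priors.

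## 4 Special Cases and Deviations from the Setup

### 4.1 One-Parameter Families

For $d=1$ the results cover every number of groups.

**Corollary 4.1.** Let $d=1$ and $K\ge2$. A regular Bayes factor with the universal bound exists if and only if the family is, up to an affine transformation, normal with known variance or gamma with known shape. In every other family, every regular Bayes factor satisfies $\sup_\theta\alpha(\theta,b)\ge C\sqrt{\log b}/b$ for some $C>0$ and all large $b$. $\diamond$

*Proof.* A transitive $G$ is uncountable, so it contains a one-parameter group. That group consists of translations or of dilations about a point $a$. A symmetry with slope $A$ satisfies $V(gm)=A^2V(m)$. Translations therefore give $M=\mathbb R$ and constant $V$. Dilations force $a\notin M$, so $M$ is a half-line ending at $a$ and $V(m)\propto(m-a)^2$. The variance function determines the family, which is thus normal or gamma. Both are transformation models. Now apply Theorems 3.1 and 3.3. ∎

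The same two families appear in Lindley's (1958) study of when fiducial distributions are posteriors.

### 4.2 Balanced Sampling

Some freedom in the allocation is needed for the converse. For Poisson groups, write $\mu_j=K\vartheta_j\theta$. Assign $\theta$ the prior $\mathrm d\theta/\theta$ under both hypotheses, and assign $\boldsymbol\vartheta$ a proper prior $\pi$. At equal sample sizes, with group totals $y_j$,
$$
\mathrm{BF}_{10}=\int\prod_j(K\vartheta_j)^{y_j}\,\pi(\boldsymbol\vartheta)\,\mathrm d\boldsymbol\vartheta .
$$
Since $\mathbb E_\theta\prod_j(K\vartheta_j)^{X_{j1}}=\exp\{\theta\sum_j(K\vartheta_j-1)\}=1$, this is a martingale when it is inspected after complete rounds (cf. Lindon & Malek, 2022). Corollary 4.1 shows that no regular Bayes factor extends this guarantee to all blinded designs.

### 4.3 Approximate Bayes Factors

Suppose that a statistic stays within a constant factor of a regular Bayes factor whenever $\boldsymbol x$ lies in a compact set and the sample sizes are large with bounded ratios. Theorem 3.1 then holds for this statistic too, with designs that see only its values; see the end of Appendix C.1. By Lemma A.1, the BIC approximation is such a statistic.

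## 5 Practical Examples

### 5.1 Comparing Proportions

Take two Bernoulli groups and put $m=c\mu_1+(1-c)\mu_2$. The growth profile satisfies
$$
\frac{\partial^2}{\partial c^2}J_{(c,1-c)}(\boldsymbol\mu)=-\frac{(\mu_1-\mu_2)^2}{m(1-m)}.
$$
When the two probabilities differ, this function reveals both of them, up to interchanging success and failure. Here $q=1$, so no regular Bayes factor for an A/B test obeys the universal bound. This includes beta and logistic-normal priors. For multinomial observations with $R$ categories, $G$ is finite. With $K\ge R$ groups, the bound is then exceeded by a factor of order at least $(\log b)^{(R-1)/2}$.

### 5.2 Comparing the Precision of Instruments

For two variances the corresponding derivative is $-(\mu_1-\mu_2)^2/(2m^2)$. It reveals only the variance ratio. The Dirichlet Bayes factors of Dablander et al. (2020) have the form (3) and obey the universal bound.

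Suppose instead that the precisions receive independent copies of a gamma prior under $\mathcal H_1$, and that the common precision receives the same prior under $\mathcal H_0$. These priors satisfy (2). By Theorem 3.4 the bound fails for some $\theta$ and $b$, however diffuse the gamma prior is.

### 5.3 Comparing Covariance Matrices

For centered multivariate normal observations $Y$, the statistic $X=YY^\top$ belongs to a regular family whose mean space is the positive definite cone. The maps $X\mapsto AXA^\top$ are transitive on this cone. The construction in Appendix C.3 therefore gives a Bayes factor with the universal bound for every $K\ge2$.

## 6 Conclusion

For regular Bayes factors that compare $K\ge d+1$ groups in a regular exponential family, the universal bound under blinded designs is attainable exactly in transformation models. For normal variances with flat priors on the means, the bound and the normalization (2) determine the right Haar prior. Researchers who need a guarantee at every nuisance value for proportions or rates must restrict the allocation or leave the class of regular Bayes factors.

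The results have limitations. Theorem 3.1 is a worst-case lower bound for large thresholds. We do not prove a matching upper bound, and the excess may be small for conventional thresholds and designs. The converse is not proved for $K\le d$ or outside exponential families. Finally, we identify the priors only in the variance problem. Doing so for covariance matrices, where several transitive groups give different right Haar priors, remains open.

## Appendix A: Two Auxiliary Results

### A.1 Laplace Approximation

**Lemma A.1.** Let the Bayes factor be regular. Let $n_{\min}=\min_jn_j\to\infty$ with $n_+\le n_{\min}^2$. The following hold uniformly for $\boldsymbol x$ in compact subsets of $M^K$.

(a) The data are eventually adequate, and
$$
\log\mathrm{BF}_{10}=J_{\boldsymbol n}(\boldsymbol x)+\frac d2\log\frac{n_+}{\prod_jn_j}+\psi(\boldsymbol x,\bar x)+o(1),
$$
where
$$
\psi(\boldsymbol x,m)=\log\frac{(2\pi)^{(K-1)d/2}\,\pi_1(\boldsymbol x)\prod_j\det V(x_j)^{1/2}}{\pi_0(m)\det V(m)^{1/2}}.
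$$

(b) The posterior distribution of $\sqrt{n_+}(\theta-\bar x)$ under $\mathcal H_0$ is asymptotically tight.

(c) A further observation $X$ in group $j$ with $|X|\le n_{\min}^{1/4}$ changes $\log\mathrm{BF}_{10}$ by $\log\{p_{x_j}(X)/p_{\bar x}(X)\}+o(1)$. $\diamond$

*Proof.* We have
$$
m_1=e^{\sum_jn_j\varphi(x_j)}\int e^{-\sum_jn_jD(x_j,\mu_j)}\pi_1(\boldsymbol\mu)\,\mathrm d\boldsymbol\mu .
$$
Fix a small $\epsilon>0$. On the region $\max_j|\mu_j-x_j|\le\epsilon$, substitute $\mu_j=x_j+z_j/\sqrt{n_j}$. The function $D(x_j,\cdot)$ has Hessian $V(x_j)^{-1}$ at $x_j$ and is bounded below by a multiple of $|\mu_j-x_j|^2$ on this region. By dominated convergence, the region contributes
$$
(1+o(1))\,\pi_1(\boldsymbol x)\prod_j(2\pi/n_j)^{d/2}\det V(x_j)^{1/2}
$$
to the integral.

For the complement, take data $(\boldsymbol n^0,\boldsymbol x^0)$ with finite $m_1$. The function $\tilde\pi(\boldsymbol\mu)=\pi_1(\boldsymbol\mu)\prod_jp_{\mu_j}(x^0_j)^{n^0_j}$ is integrable. Put $n_j'=n_j-n_j^0$ and $x_j'=(n_jx_j-n_j^0x_j^0)/n_j'$. Then $x_j'=x_j+O(1/n_j)$ and $n_j'\varphi(x_j')=n_j\varphi(x_j)+O(1)$. The integrand is therefore at most a constant times $e^{-\sum_jn_j'D(x_j',\mu_j)}\tilde\pi(\boldsymbol\mu)$.

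The function $D(x',\cdot)$ increases along rays from $x'$. Hence the complement contributes $O(e^{-an_{\min}})$ for some $a>0$. This is negligible because $n_+\le n_{\min}^2$. The same argument applies to $m_0$, which proves (a) and (b).

For (c), Taylor's theorem gives
$$
(n+1)\varphi\Big(\frac{nx+X}{n+1}\Big)-n\varphi(x)=\log p_x(X)+O\big(|X-x|^2/n\big).
$$
Apply this to group $j$ and to the pooled sample. The other terms in (a) change by $o(1)$. ∎

### A.2 Change of Measure

The next identity is a form of the likelihood ratio identity of sequential analysis (Siegmund, 1985). Integrating against a function of the parameter, instead of fixing the parameter, is a device also used by Woodroofe (1986).

**Lemma A.2.** Fix a design and a stopping time $T$. Let $Z\ge0$ be a function of the data up to $T$ that vanishes unless $T<\infty$ and these data are adequate. For $h\ge0$, let $h_T$ be the posterior mean of $h(\theta)$ under $\mathcal H_0$ at time $T$. Then
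$$
\int h(\theta)\,\mathbb E_\theta[ZB_T]\,\pi_0(\theta)\,\mathrm d\theta=\int\mathbb E_{\boldsymbol\mu}[Zh_T]\,\pi_1(\boldsymbol\mu)\,\mathrm d\boldsymbol\mu .\qquad\diamond
$$

*Proof.* Each group label is a function of earlier observations. The first $t$ observed values therefore have the usual product likelihood as their density with respect to $\nu^{\otimes t}$. By Tonelli's theorem, both sides equal $\sum_t\int_{\{T=t\}}Zh_tm_1\,\mathrm d\nu^{\otimes t}$. ∎

## Appendix B: What the Bayes Factor Reveals

### B.1 The Symmetry Group

**Lemma B.1.** The group $G$ is a closed subgroup of the affine group. If $q(\theta)=0$ for some $\theta$, then $G$ is transitive. $\diamond$

*Proof.* Suppose that $g_k\in G$ converges to an affine bijection $g$. Then $g$ and $g^{-1}$ preserve the closure of $M$, and hence $M$ itself. Passing to the limit in $g_kX\sim P_{g_k\mu}$ gives $g\in G$. Thus $G$ is closed, and so it is a Lie group.

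If $q(\theta)=0$, the orbit $G\theta$ is open. Symmetries preserve the Riemannian metric $V^{-1}$, so the orbit contains a metric ball of one fixed radius around each of its points. It is therefore also closed in the connected set $M$, and equals $M$. ∎

### B.2 The Growth Profile Determines the Orbit

Call $\boldsymbol\mu$ *spanning* if its entries affinely span $\mathbb R^d$.

**Lemma B.2.** Suppose that $\boldsymbol\mu$ and $\boldsymbol\mu'$ are spanning and that $J_{\boldsymbol c}(\boldsymbol\mu)=J_{\boldsymbol c}(\boldsymbol\mu')$ for all $\boldsymbol c$ in a nonempty open subset of $\Delta$. Then there is a $g\in G$ with $\mu_j'=g\mu_j$ for all $j$. $\diamond$

*Proof.* By (1), the function $\varphi(\langle\boldsymbol c,\boldsymbol\mu'\rangle)-\varphi(\langle\boldsymbol c,\boldsymbol\mu\rangle)$ is affine in $\boldsymbol c$ on that subset. Differentiate it twice in a direction $\boldsymbol v$ with $v_+=0$. Since $\nabla^2\varphi$ is positive definite, $\langle\boldsymbol v,\boldsymbol\mu\rangle=0$ if and only if $\langle\boldsymbol v,\boldsymbol\mu'\rangle=0$. The two configurations thus satisfy the same affine relations. Hence an affine bijection $gx=Ax+a$ maps $\mu_j$ to $\mu_j'$ for all $j$.

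The affine map $\boldsymbol c\mapsto\langle\boldsymbol c,\boldsymbol\mu\rangle$ has rank $d$. So there are $\beta\in\mathbb R^d$ and $\beta_0\in\mathbb R$ with $\varphi(gm)=\varphi(m)+\beta\cdot m+\beta_0$ for all $m$ in an open set. Differentiation gives $A^\top\eta(gm)=\eta(m)+\beta$. Together with $\kappa(\eta(m))=\eta(m)\cdot m-\varphi(m)$, this yields
$$
\kappa(\zeta)=\zeta\cdot a+\kappa(A^\top\zeta-\beta)-\beta_0
$$
on the open set of values $\zeta=\eta(gm)$. Fix one such $m$. For small $s$,
$$
\kappa(\eta(gm)+s)-\kappa(\eta(gm))=s\cdot a+\kappa(\eta(m)+A^\top s)-\kappa(\eta(m)).
$$
The left side is the cumulant generating function of $P_{gm}$. The right side is that of $gX$ for $X\sim P_m$. So $g$ maps $P_m$ to $P_{gm}$, and it maps the exponential tilts of $P_m$ onto those of $P_{gm}$. Each of these two sets is the whole family, so $g\in G$. ∎

### B.3 Steering the Pooled Mean

For a set $S$, let $S^\epsilon$ denote its closed $\epsilon$-neighborhood.

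**Lemma B.3.** Let $K\ge d+1$, let $U$ be an open neighborhood of $\theta_0$, and let $O\subset\Delta$ be open and nonempty. There exist

- a compact set $W\subset M^K$ with nonempty interior,
- proportions $\boldsymbol w^1,\dots,\boldsymbol w^r\in O$,
- a continuous map $\hat{\boldsymbol c}:\mathbb R^r\to O$ with compact range $\mathcal C$, and
- a compact set $S\subset U$,

such that the following hold with $F=(J_{\boldsymbol w^1},\dots,J_{\boldsymbol w^r})$ and some constant $C_0$.

(a) $\operatorname{dist}(\langle\hat{\boldsymbol c}(y),\boldsymbol\mu\rangle,S)\le C_0|y-F(\boldsymbol\mu)|$ for all $y\in\mathbb R^r$ and $\boldsymbol\mu\in W$.

(b) $\mu_j\ne\langle\boldsymbol c,\boldsymbol\mu\rangle$ for all $j$, all $\boldsymbol c\in\mathcal C$, and all $\boldsymbol\mu\in W$.

(c) $S^\epsilon$ has volume $O(\epsilon^{q(\theta_0)})$ as $\epsilon\to0$. $\diamond$

*Proof.* Let $\Omega$ consist of the spanning $\boldsymbol\mu\in M^K$ such that every $\mu_j\ne\theta_0$ and $\langle\boldsymbol c,\boldsymbol\mu\rangle=\theta_0$ for some $\boldsymbol c\in O$. This set is nonempty. Indeed, fix $\boldsymbol c\in O$ and take $\mu_j=\theta_0+v_j$, where the $v_j$ are small and generic subject to $\sum_jc_jv_j=0$. This is where $K\ge d+1$ is used. By the implicit function theorem, $\Omega$ is open, and near each of its points we can choose $\boldsymbol c(\boldsymbol\mu)\in O$ continuously with $\langle\boldsymbol c(\boldsymbol\mu),\boldsymbol\mu\rangle=\theta_0$.

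**Choice of coordinates.** Among all finite lists of proportions in $O$ and all points $\boldsymbol\mu^*\in\Omega$, choose a pair for which the derivative of $F$ at $\boldsymbol\mu^*$ has maximal rank $r$. We have $r\ge1$, because $\nabla_{\mu_j}J_{\boldsymbol w}=w_j\{\eta(\mu_j)-\eta(\langle\boldsymbol w,\boldsymbol\mu\rangle)\}$. Discard redundant entries, so that $F$ has $r$ components.

Complete $F$ to a smooth coordinate system $(y,z)$ near $\boldsymbol\mu^*$ in $\Omega$, with $y=F(\boldsymbol\mu)$. Let $\Gamma$ be its inverse, and let $(y^*,z^*)$ be the coordinates of $\boldsymbol\mu^*$. Put $W=\Gamma(W_1\times W_2)$, where $W_1$ and $W_2$ are small closed balls around $y^*$ and $z^*$. The coordinate $z$ is absent if $r=Kd$.

For every $\boldsymbol w\in O$, the function $J_{\boldsymbol w}(\Gamma(y,z))$ has zero derivative in $z$. Otherwise, appending $\boldsymbol w$ to the list would raise the rank at some point of $\Omega$. By Lemma B.2, therefore,
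$$
\Gamma(y,z)=g\,\Gamma(y,z^*)\quad\text{for some }g\in G_W:=\{g\in G:gW\cap W\neq\emptyset\}.\tag{4}
$$

An affine map is determined continuously by $d+1$ affinely independent points and their images. Hence $G_W$ is compact for small $W$, and it shrinks to the identity as $W$ shrinks. Put $S=G_W\theta_0$. This set lies in $U$ if $W$ is small.

**The steering map.** Let $y'$ be the projection of $y\in\mathbb R^r$ onto $W_1$, and define $\hat{\boldsymbol c}(y)=\boldsymbol c(\Gamma(y',z^*))$. Take $\boldsymbol\mu=\Gamma(F(\boldsymbol\mu),z)\in W$ and put $\boldsymbol\mu'=\Gamma(y',z)$. By (4), $\langle\hat{\boldsymbol c}(y),\boldsymbol\mu'\rangle=g\theta_0\in S$. Since $\Gamma$ is Lipschitz, $\max_j|\mu_j-\mu_j'|\le C_0|y-F(\boldsymbol\mu)|$. This proves (a).

Statement (b) holds at $\boldsymbol\mu^*$ and $\boldsymbol c(\boldsymbol\mu^*)$, so it holds throughout when $W$ is small.

Finally, the map $g\mapsto g\theta_0$ has constant rank $d-q(\theta_0)$. Thus $S$ is covered by finitely many Lipschitz images of cubes of this dimension, which proves (c). ∎

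## Appendix C: Proofs of the Main Results

### C.1 Excess of Misleading Evidence

*Proof of Theorem 3.1.* We may take $U$ open. Apply Lemma B.3 with $O=\Delta$, and write $L=\log b$. By compactness and Lemma B.3(b), there are constants $0<J_-\le J_+$ such that $J_-\le J_{\boldsymbol c}(\boldsymbol\mu)\le J_+$ on $\mathcal C\times W$. Choose positive numbers $a_1,\dots,a_r,a$ such that, coordinatewise,
$$
a_1\boldsymbol w^1\le\dots\le a_r\boldsymbol w^r\le a\boldsymbol c\qquad\text{for all }\boldsymbol c\in\mathcal C.
$$
Scale them down together so that $aJ_+\le1/2$.

**The design.** In a pilot stage, bring the sample sizes successively to $\lceil La_i\boldsymbol w^i\rceil$ for $i=1,\dots,r$. At the $i$th of these sizes, record $y_i=(\log\mathrm{BF}_{10})/(La_i)$. Put $\boldsymbol c=\hat{\boldsymbol c}(y)$.

Next bring the sizes to $\lceil La\boldsymbol c\rceil$, and call this time $t_0$. From then on follow $\lceil s\boldsymbol c\rceil$ as $s$ increases, breaking ties in a fixed order. This design is blinded, and $\boldsymbol n(t)=t\boldsymbol c+O(1)$ for $t\ge t_0$. Let $T$ be the first $t\ge t_0$ with $B_t\ge b$, and put $t_1=\lceil2L/J_-\rceil$.

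**The pooled mean.** We work under $\mathbb P_{\boldsymbol\mu}$. All estimates are uniform over $\boldsymbol\mu\in W$. Let $E$ be the event that
$$
\Big|\frac1n\sum_{i\le n}X_{ji}-\mu_j\Big|\le\frac{R}{\sqrt L}\quad\text{and}\quad|X_{jn}|\le L^{1/5}
$$
for all $j$ and all $n$ with $La_1w_j^1\le n\le t_1$. By Kolmogorov's maximal inequality and the exponential tails of the observations, we can fix $R$ so that $\mathbb P_{\boldsymbol\mu}(E)\ge7/8$ for large $L$.

On $E$, Lemma A.1(a) gives $\log B_t=J_{\boldsymbol n(t)}(\boldsymbol\mu)+O(\sqrt L)$ from the first pilot reading until $t_1$. Since $J_{\boldsymbol n}$ is homogeneous of degree one in $\boldsymbol n$,
$$
y=F(\boldsymbol\mu)+O(L^{-1/2}),\qquad\log B_{t_0}\le L/2+O(\sqrt L),\qquad\log B_{t_1}\ge2L-O(\sqrt L).
$$
In particular, $t_0<T\le t_1$ for large $L$.

Throughout $[t_0,t_1]$ the pooled mean is within $O(L^{-1/2})$ of $m=\langle\boldsymbol c,\boldsymbol\mu\rangle$. By Lemma B.3(a), it is also within $O(L^{-1/2})$ of $S$. By Lemma A.1(b), there is thus a constant $R'$ such that, on $E$, the null posterior at time $T$ gives probability at least $1/2$ to
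$$
S_L:=S^{R'/\sqrt L}.
$$

**The overshoot.** For $t>t_0$, let $\zeta_t=\log\{p_{\mu_j}(X)/p_m(X)\}$, where $X$ is the $t$th observation and $j$ is its group. Given the data up to $t_0$, these variables are independent. By Lemma B.3(b), their means $D(\mu_j,m)$ are at least $2\epsilon_0$ for some $\epsilon_0>0$. They also have uniformly bounded exponential moments in a neighborhood of zero. Hence there are $\lambda>0$, $\beta<1$, and $C_1$ such that, conditionally,
$$
\mathbb E\,e^{-\lambda(\zeta_t-\epsilon_0)}\le\beta,\qquad\mathbb P(\zeta_t+\epsilon_0>z)\le C_1e^{-\lambda z}.\tag{5}
$$
On $E$ and for large $L$, Lemma A.1(c) gives $|\log B_t-\log B_{t-1}-\zeta_t|\le\epsilon_0$ for $t_0<t\le t_1$.

For an integer $k\ge0$, let $T_k$ be the first $t\ge t_0$ with $\log B_t\ge L-k-1$. Suppose that $E$ occurs and $\log B_T>L+z$. Choose $k$ with $L-\log B_{T-1}\in(k,k+1]$, and put $s=T-1-T_k\ge0$. The $s$ increments of $\log B$ after $T_k$ sum to at most $1$, and the next increment exceeds $z+k$. Therefore
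$$
\sum_{i=1}^s(\zeta_{T_k+i}-\epsilon_0)\le1\quad\text{and}\quad\zeta_{T_k+s+1}+\epsilon_0>z+k .
$$
For each pair $(k,s)$, condition on the data up to the stopping time $T_k$ and apply (5). A union bound gives
$$
\mathbb P_{\boldsymbol\mu}(E,\ \log B_T>L+z)\le\sum_{k\ge0}\sum_{s\ge0}e^{\lambda}\beta^s\,C_1e^{-\lambda(z+k)}.
$$
Fix $z$ so that this is at most $1/8$.

**Return to the null.** With probability at least $3/4$, the event $E$ occurs and $B_T\le e^zb$. Apply Lemma A.2 with $h$ the indicator of $S_L$, and with $Z=1/B_T$ when $T<\infty$ and the data are adequate. This gives
$$
\int_{S_L}\mathbb P_\theta(T<\infty)\,\pi_0(\theta)\,\mathrm d\theta\ \ge\ \frac{3e^{-z}}{8b}\int_W\pi_1(\boldsymbol\mu)\,\mathrm d\boldsymbol\mu .
$$
For large $L$ we have $S_L\subset U$. By Lemma B.3(c), the $\pi_0$-mass of $S_L$ is $O(L^{-q(\theta_0)/2})$. Since $\mathbb P_\theta(T<\infty)\le\alpha(\theta,b)$, the theorem follows. ∎

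For a statistic as in Section 4.3, use its values for the pilot readings. On $E$ this changes $y$ by $O(1/L)$. Restrict $Z$ to data with $\boldsymbol x$ in a fixed compact neighborhood of $W$. On these data, the statistic at time $T$ is at least a constant multiple of $b$. Rescaling $b$ gives the same conclusion.

### C.2 Preset Orders

*Proof of Theorem 3.2.* Take $\theta_0\in U$. By Lemma B.1, $q(\theta_0)\ge1$. Apply Lemma B.3 to an open set $O$ of limit points of $\boldsymbol n(t)/t$, and fix $\epsilon>0$.

Choose large deterministic times $t_1<\dots<t_r$ at which the proportions are close to $\boldsymbol w^1,\dots,\boldsymbol w^r$, and put $y_i=(\log B_{t_i})/t_i$. By Lemma A.1(a) and Chebyshev's inequality, we can arrange that $\mathbb P_{\boldsymbol\mu}(|y-F(\boldsymbol\mu)|\le\epsilon)\ge7/8$ for every $\boldsymbol\mu\in W$.

Take a finite $\epsilon$-net in $\mathcal C$. For each net point $\boldsymbol c$, choose a deterministic time $t(\boldsymbol c)>t_r$ at which the proportions are within $\epsilon$ of $\boldsymbol c$. Let $T=t(\boldsymbol c)$ for the net point nearest to $\hat{\boldsymbol c}(y)$. This is a bounded stopping time of the filtration generated by $(B_t)$.

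Take the times $t(\boldsymbol c)$ large enough. By Lemmas B.3(a) and A.1, with $\mathbb P_{\boldsymbol\mu}$-probability at least $3/4$ the data at $T$ are then adequate and the null posterior gives probability at least $1/2$ to $S^{C_2\epsilon}$. Here $C_2$ depends on neither $\epsilon$ nor $\boldsymbol\mu\in W$. Lemma A.2, with $Z$ the indicator of adequacy, gives
$$
\int_{S^{C_2\epsilon}}\mathbb E_\theta[B_T]\,\pi_0(\theta)\,\mathrm d\theta\ \ge\ \frac38\int_W\pi_1(\boldsymbol\mu)\,\mathrm d\boldsymbol\mu .
$$
For small $\epsilon$, the domain on the left lies in $U$ and has $\pi_0$-mass $O(\epsilon^{q(\theta_0)})$. Let $\epsilon\to0$.

Any filtration to which $(B_t)$ is adapted contains the one it generates. This gives the last assertion. ∎

### C.3 Characterization of the Families

*Proof of Theorem 3.3.* Statement 1 implies statement 2. Statement 2 implies statement 4 by Theorem 3.1 and Lemma B.1. Statement 3 implies statement 4 by Theorem 3.2.

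Now let $G$ be transitive. For any $K\ge2$ we construct a regular Bayes factor that is a mean-one martingale in its own filtration, under every blinded design and every $\mathbb P_\theta$. Statements 1 and 3 then follow from Ville's inequality and the optional stopping theorem.

**The priors.** Fix $\theta_0$ and a right Haar measure $\rho$ on $G$. The stabilizer of $\theta_0$ preserves $V(\theta_0)$ and is therefore compact. So $g\mapsto g\theta_0$ is a proper submersion onto $M$. The image $\pi_0$ of $\rho$ under this map has a positive continuous density. Right invariance and transitivity give
$$
\int f(gx)\,\rho(\mathrm dg)=\int f(\theta)\pi_0(\theta)\,\mathrm d\theta\qquad\text{for all }x\in M\text{ and }f\ge0.\tag{6}
$$

For a probability measure $\Lambda$ on $M^K$, let $\pi_1$ be the image of $\rho\otimes\Lambda$ under $(g,\boldsymbol\mu)\mapsto g\boldsymbol\mu$. The argument below applies to any $\Lambda$ for which $\pi_1$ has a positive continuous density.

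One such choice sets $\mu_K=\theta_0$ and draws the other entries independently from the density $\ell$ of $\mathcal N(\theta_0,V(\theta_0))$ conditioned on $M$. Then
$$
\pi_1(\boldsymbol\mu)=\pi_0(\mu_K)\prod_{j<K}\frac{\ell(g^{-1}\mu_j)}{|\det A_g|},
$$
where $g$ is any symmetry with $g\theta_0=\mu_K$, and $A_g$ is its linear part. The stabilizer preserves $\ell$ and volume, so this expression is well defined, positive, and continuous.

**Adequacy.** The event that the pooled mean $\bar x_t$ of $t$ observations lies in $M$ is invariant. Its null probability is therefore the same for all $\theta$. By completeness of $\bar x_t$, this probability is $0$ or $1$. It is nondecreasing in $t$ by convexity, and it tends to $1$ by the law of large numbers. Let $t^*$ be the first time at which it equals $1$.

All laws of the first $t$ observed values have the same null sets. So under every design and every $\boldsymbol\mu$, almost surely $B_t=1$ for $t<t^*$ and $\bar x_t\in M$ for $t\ge t^*$.

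Choose $f>0$ on $M$ with $\int f\pi_0=1$. For fixed sample sizes with total $t\ge t^*$, equation (6) gives
$$
\int f(\bar x_t)\,m_1\,\mathrm d\nu^{\otimes t}=\iint\mathbb E_{\boldsymbol\mu}[f(g\bar x_t)]\,\rho(\mathrm dg)\,\Lambda(\mathrm d\boldsymbol\mu)=1 .
$$
The same holds for $m_0$. Both marginal likelihoods are thus finite almost everywhere, and the Bayes factor is regular.

**Invariance.** For $g\in G$ we have $p_{g\mu}(gx)/p_{g\theta_0}(gx)=p_\mu(x)/p_{\theta_0}(x)$ for all $x$, because the logarithms of the two sides are affine and agree $\nu$-almost everywhere. Left translation multiplies $\rho$ by a constant, so $g$ rescales the two prior measures by the same constant. Applying $g$ to all observations therefore multiplies $m_0$ and $m_1$ by the same factor. By induction, it leaves the path $(B_t)$ and the choices of a blinded design unchanged.

**The martingale property.** Let $t\ge t^*$ and $A\in\sigma(B_1,\dots,B_t)$. Lemma A.2 with $h=1$ gives
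$$
\int\mathbb E_\theta[B_tf(\bar x_t)1_A]\,\pi_0(\theta)\,\mathrm d\theta=\int\mathbb E_{\boldsymbol\mu}[f(\bar x_t)1_A]\,\pi_1(\boldsymbol\mu)\,\mathrm d\boldsymbol\mu .
$$
By invariance and (6), the left side is $\mathbb E_{\theta_0}[B_t1_A]$. The right side is $\mathbb Q(A)$, where $\mathbb Q=\int\mathbb P_{\boldsymbol\mu}\,\Lambda(\mathrm d\boldsymbol\mu)$. Invariance allows $\theta_0$ to be replaced by any $\theta$. The resulting identity is trivial for $t<t^*$.

Thus $B_t$ is the density of the probability measure $\mathbb Q$ with respect to $\mathbb P_\theta$ on $\sigma(B_1,\dots,B_t)$. It is therefore a mean-one martingale. ∎

### C.4 Uniqueness of the Right Haar Prior

The proof of Theorem 3.1 loses a constant factor through the overshoot. For uniqueness we cannot afford this loss. The across-sample limit avoids it, because observations from a very large group move the Bayes factor in very small steps.

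**Lemma C.1.** Suppose that a regular Bayes factor obeys the universal bound. Take a preset initial segment of length $t_0$, and let $I\in[K]$ be a function of $B_1,\dots,B_{t_0}$. For every continuous $h\ge0$ with compact support in $M$,
$$
\int\mathbb E_{\boldsymbol\mu}[h(\mu_I)]\,\pi_1(\boldsymbol\mu)\,\mathrm d\boldsymbol\mu\le\int h(\theta)\pi_0(\theta)\,\mathrm d\theta .\qquad\diamond
$$

*Proof.* Let $L=\log b$ be large, and put $N=\lceil L^{5/4}\rceil$. On $\{I=j\}$, continue with the following blinded design.

1. Bring group $j$ to size $N$ and every other group to size $\lceil L^{3/4}\rceil$.
2. Sample the other groups in rotation until $\log B_t\ge L-L^{1/8}$.
3. Sample only group $j$ until $\log B_t\ge L$.

Let $T$ be the time at which the third stage ends, with $T=\infty$ if it does not end.

Fix $\boldsymbol\mu$ such that $v_j:=\sum_{k\ne j}(\mu_k-\mu_j)\ne0$ for all $j$. This excludes only a null set. Almost surely under $\mathbb P_{\boldsymbol\mu}$, for all large $n$ and every group $k$, the mean of the first $n$ observations is within $n^{-1/2}\log n$ of $\mu_k$, and $|X_{kn}|\le\log^2n$. We fix such a realization and let $L\to\infty$. Lemma A.1 applies to all sample sizes that occur below.

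**The second stage.** Let the other groups have size $n+O(1)$, where $L^{3/4}\le n=O(L)$. Then $\bar x-x_j=O(n/N)$. Equation (1) and Lemma A.1(a) give
$$
\log B_t=n\,(D_*+o(1)),\qquad D_*=\sum_{k\ne j}D(\mu_k,\mu_j)>0 .
$$
The stage therefore ends at $n=(1+o(1))L/D_*$. Its increments are $O(\log^2L)$ by Lemma A.1(c), so it ends with $\log B_t<L$.

**The third stage.** Write
$$
J_{\boldsymbol n}(\boldsymbol x)=\sum_{k\ne j}n_kD(x_k,x_j)-n_+D(\bar x,x_j),
$$
and let $n_j$ increase from $N$ to $2N$. The first sum changes by $O(LN^{-1/2}\log L)=O(L^{3/8}\log L)$. The subtracted term is
$$
n_+D(\bar x,x_j)=(1+o(1))\,\frac{n^2}{2n_j}\,v_j^\top V(\mu_j)^{-1}v_j .
$$
It falls by an amount of exact order $L^{3/4}$. The remaining terms of Lemma A.1(a) change by $O(1)$. The gap to the threshold is at most $L^{1/8}$, so $L$ is reached by the time $n_j=2N$.

During this stage $|x_j-\bar x|=O(L^{-1/4})$. By Lemma A.1(c), every increment is $O(L^{-1/4}\log^2L)+o(1)=o(1)$. Consequently $B_T/b\to1$. The pooled mean at $T$ tends to $\mu_I$, so $h_T\to h(\mu_I)$ by Lemma A.1(b).

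**Return to the null.** The universal bound and Lemma A.2 give
$$
\int h\pi_0\ \ge\ b\int h(\theta)\mathbb P_\theta(T<\infty)\pi_0(\theta)\,\mathrm d\theta\ \ge\ \int\mathbb E_{\boldsymbol\mu}\Big[\frac{b\,h_T}{B_T};\ T<\infty,\ \text{adequate}\Big]\pi_1(\boldsymbol\mu)\,\mathrm d\boldsymbol\mu .
$$
Let $b\to\infty$ and apply Fatou's lemma. ∎

*Proof of Theorem 3.4.* In the variance problem, $G$ is the group of positive scalings. The priors (3) are those of Appendix C.3 with $\theta_0=1$, $\rho(\mathrm dg)=\gamma\,\mathrm dg/g$, and $\Lambda$ the law of $(1/(K\vartheta_j))_j$. They therefore obey the universal bound.

Conversely, assume the universal bound and (2).

**A balance identity.** Fix a preset order and two groups $j$ and $k$. Let $A$ depend on finitely many of the $B_t$. Apply Lemma C.1 with $I=j$ on $A$ and $I=k$ otherwise. By (2), the right side of that lemma equals $\int h(\mu_k)\pi_1(\boldsymbol\mu)\,\mathrm d\boldsymbol\mu$, which is finite. Cancel the contribution of the complement of $A$, and then interchange $j$ and $k$. This yields
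$$
\int\mathbb P_{\boldsymbol\mu}(A)h(\mu_j)\pi_1(\boldsymbol\mu)\,\mathrm d\boldsymbol\mu=\int\mathbb P_{\boldsymbol\mu}(A)h(\mu_k)\pi_1(\boldsymbol\mu)\,\mathrm d\boldsymbol\mu .\tag{7}
$$
Both sides are finite measures in $A$, so (7) extends to all $A\in\sigma(B_1,B_2,\dots)$.

**Periodicity.** Use the coordinates $s=\log\mu_K$ and $\delta_j=\log(\mu_j/\mu_K)$ for $j<K$. Let $f_1(s,\delta)$ be the density of $\pi_1$ in these coordinates, and let $f_0$ be the density of $\log\theta$ under $\pi_0$.

Fix sample sizes $\boldsymbol n$ with every $n_j\ge1$. Choose a preset order that passes through $\boldsymbol n$ and has every rational $\boldsymbol w\in\Delta$ as a limit point of its proportions. Along a suitable deterministic subsequence, $(\log B_t)/t\to J_{\boldsymbol w}(\boldsymbol\mu)$ almost surely under each $\mathbb P_{\boldsymbol\mu}$.

The collection of these limits is a continuous function of $\delta$. It vanishes only at $\delta=0$, so by Lemma B.2 it is injective. Hence, for each compact box $Q$, there is an event in $\sigma(B_1,B_2,\dots)$ whose $\mathbb P_{\boldsymbol\mu}$-probability is $1_Q(\delta)$. It is the event that the limits exist and belong to the compact image of $Q$.

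Let $A$ be determined by $\mathrm{BF}_{10}(\boldsymbol n,\boldsymbol x)$, and put $\Psi(s,\delta)=\mathbb P_{\boldsymbol\mu}(A)$. Apply (7), with $j=1$ and $k=K$, to the intersection of $A$ with the event just constructed. We obtain
$$
\int_Q\int f_1(s,\delta)\Psi(s,\delta)\,\{h(e^{s+\delta_1})-h(e^s)\}\,\mathrm ds\,\mathrm d\delta=0 .
$$
Since $Q$ and $h$ are arbitrary, the continuous function $f_1\Psi$ has period $\delta_1$ in $s$. Taking $A$ to be the sure event shows the same for $f_1$. As $f_1>0$,
$$
f_1(s+\delta_1,\delta)=f_1(s,\delta),\qquad\Psi(s+\delta_1,\delta)=\Psi(s,\delta).\tag{8}
$$

**Measurement invariance.** Probabilities in an exponential family are analytic in the natural parameters, so $\Psi$ is real analytic on $\mathbb R^K$. By (8), the function $\Psi(s,\delta)-\Psi(0,\delta)$ vanishes on each hyperplane $s=l\delta_1$, $l\in\mathbb Z$. Every homogeneous term of its Taylor series at the origin vanishes on these infinitely many hyperplanes and is therefore zero. Thus $\Psi$ does not depend on $s$.

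Fix $a>0$. We have shown that
$$
\mathbb P_{\boldsymbol\mu}\{\mathrm{BF}_{10}(\boldsymbol n,a\boldsymbol x)\le z\}=\mathbb P_{\boldsymbol\mu}\{\mathrm{BF}_{10}(\boldsymbol n,\boldsymbol x)\le z\}
$$
for all $\boldsymbol\mu$ and $z$. The vector of sample variances is complete, so the two indicators agree almost everywhere. Taking rational $z$ gives
$$
\mathrm{BF}_{10}(\boldsymbol n,a\boldsymbol x)=\mathrm{BF}_{10}(\boldsymbol n,\boldsymbol x)\tag{9}
$$
for almost every $\boldsymbol x$. There are countably many $\boldsymbol n$, so one null set serves for all of them.

**Identification of the priors.** Let $\boldsymbol n\to\infty$ in (9) with fixed rational proportions $\boldsymbol w$. Since $J_{\boldsymbol n}(a\boldsymbol x)=J_{\boldsymbol n}(\boldsymbol x)$, Lemma A.1(a) gives $\psi(a\boldsymbol x,am)=\psi(\boldsymbol x,m)$ for $m=\langle\boldsymbol w,\boldsymbol x\rangle$. By continuity this holds for every $\boldsymbol x$ and every $m\in[\min_jx_j,\max_jx_j]$.

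Because $V(m)=2m^2$, the function $\psi$ equals $\log(f_1/f_0)$ up to a constant. Let $(s,\delta)$ be the coordinates of $\boldsymbol x$, and put $u=\log a$. Then
$$
\frac{f_1(s+u,\delta)}{f_1(s,\delta)}=\frac{f_0(\log m+u)}{f_0(\log m)}.\tag{10}
$$
Any two positive values of $m$ lie in a common interval $[\min_jx_j,\max_jx_j]$. The ratio in (10) therefore depends only on $u$. It is continuous and multiplicative in $u$, so it equals $e^{\beta u}$ for some $\beta$. Taking $u=\delta_1\ne0$ and using (8) gives $\beta=0$.

Hence $f_0$ is a constant $\gamma$, and $f_1$ depends only on $\delta$. By (2), its integral over $\delta$ is $\gamma$. Finally, $\boldsymbol\vartheta$ is a diffeomorphic function of $\delta$, and $\log\bar\tau$ equals $-s$ plus a function of $\delta$. Changing variables gives (3). ∎
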